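# SEMISMOOTH COMPOSITION BY SUBSTITUTION IN A DIFFERENCE QUOTIENT

Claude

*Autonomous unpublished manuscript*

## Preface

Nonsmooth objectives and constraints are usually assembled from simple pieces by sums, maxima, minima and other compositions. Algorithms that require semismoothness apply to such models because composition preserves this property. This paper gives an elementary proof of that fact.

## ABSTRACT

We give a short proof, from the original definition, of Mifflin's theorem that a semismooth composition of semismooth functions is semismooth. A Lipschitz function on $R^n$ is semismooth at a point exactly when, for each direction, a difference quotient with two moving endpoints has a limit. Such a quotient for a composite function is itself such a quotient for the outer function, and the theorem follows. No chain rule for generalized gradients is needed.

The same substitution shows that the maximum or minimum of a compact family of functions, with jointly continuous values and gradients, is semismooth. We also include short proofs of Mifflin's chain rule and of his optimality theorem for semiconvex problems.

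## 1. INTRODUCTION

Mifflin [9] introduced semismooth functions in order to treat the problem

$$\text{minimize } f(x) \quad\text{subject to } h_i(x)\le 0 \text{ for } i=1,\dots,m,$$

with Lipschitz data on $R^n$. We take the main theorem of that paper to be its composition theorem [9, Theorem 5]: if $f_1,\dots,f_m$ are semismooth at $x$ and $E$ is semismooth at $(f_1(x),\dots,f_m(x))$, then $F=E(f_1,\dots,f_m)$ is semismooth at $x$.

The obstacle is that semismoothness is defined by generalized gradients, and those of $F$ are not determined by those of $E$ and the $f_i$. The proof in [9] therefore begins with a chain rule inclusion, obtained from almost everywhere differentiability, upper semicontinuity and separation. It then maximizes and minimizes over the enclosing convex set and compares accumulation points.

The shortest later approach known to us rests on the work of Qi and Sun [11], by which semismoothness is equivalent to directional differentiability together with

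$$F(y)-F(x)-\langle g,y-x\rangle=o(|y-x|)\quad\text{for } g\in\partial F(y).$$

Estimates of this kind compose easily; see Fischer [5], Facchinei and Pang [4, Chapter 7], and Gfrerer and Outrata [6, Section 3]. To recover Mifflin's statement, however, one needs the equivalence in both directions, the chain rule for directional derivatives, and again the chain rule inclusion for $\partial F$.

Our proof needs none of these three results, because difference quotients, unlike generalized gradients, compose exactly. In section 2 we express semismoothness as a limit of difference quotients. The only tool is the mean value theorem of Lebourg [7], which [9] already uses to show that a semismooth function has directional derivatives. In section 3 we obtain the composition theorem by substitution. The complete proof consists of Proposition 1, Lemmas 1 and 2, and the few lines under Theorem 1. It does not use Rademacher's theorem or upper semicontinuity of generalized gradients.

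The criterion in section 2 has close relatives. It is a directional analogue of Clarke's result that $\partial F(x)$ is a singleton exactly when $F$ is strictly differentiable at $x$ [2, Proposition 2.2.4]. Quotients with a moving base point also underlie the limit sets of Thibault [13]. Correa and Jofré [3] describe semismoothness by directional continuity of directional derivatives, and Spingarn [12] and Ngai and Penot [10] relate it to weak forms of monotonicity and convexity. We claim no priority for the criterion as such. Our contribution is to put it in a form preserved by substitution, and to derive the theorem from that form.

The rest of the paper is not needed for the main theorem. Section 3 ends with the chain rule [9, Theorem 4]. In section 4 the same substitution yields the theorem on extremal-valued functions [9, Theorem 2]. Section 5 shortens the proof of the optimality theorem [9, Theorem 9].

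## 2. DEFINITIONS AND A CRITERION FOR SEMISMOOTHNESS

For a map $F$ between normed spaces and $t>0$, write

$$\Delta F(y,t,v)=[F(y+tv)-F(y)]/t .$$

Let $F:R^n\to R$ be Lipschitz with constant $K$ on an open ball $B$. For $y\in B$, Clarke's *generalized gradient* is

$$\partial F(y)=\{g:\langle g,d\rangle\le F^0(y;d)\text{ for all } d\},\qquad F^0(y;d)=\limsup_{y'\to y,\ t\downarrow0}\Delta F(y',t,d).$$

This is a nonempty compact convex set of vectors of norm at most $K$, and the maximum of $\langle\cdot,d\rangle$ over it is $F^0(y;d)$ [2, Proposition 2.1.2]. We quote nothing else from nonsmooth analysis. Applying the maximum formula to $d$ and $-d$, and noting that $-\Delta F(y',t,-d)=\Delta F(y'-td,t,d)$, gives

$$\{\langle g,d\rangle: g\in\partial F(y)\}=\Big[\liminf_{y'\to y,\ t\downarrow0}\Delta F(y',t,d),\ \limsup_{y'\to y,\ t\downarrow0}\Delta F(y',t,d)\Big].\tag{2.1}$$

For completeness we include the usual proof of the mean value theorem.

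**Proposition 1** (Lebourg [7]). *If $t>0$ and $y,\,y+tv\in B$, then $\Delta F(y,t,v)=\langle g,v\rangle$ for some $\tau\in(0,t)$ and $g\in\partial F(y+\tau v)$.*

*Proof:* Put $q=\Delta F(y,t,v)$. The function $\tau\mapsto F(y+\tau v)-\tau q$ has equal values at $0$ and $t$, so it has an extremum at some $\tau\in(0,t)$. With $p=y+\tau v$, the number $q$ therefore lies between $\Delta F(p-rv,r,v)$ and $\Delta F(p,r,v)$ for all small $r>0$. Apply (2.1) at $p$. □

**Definition 1** (Mifflin [9]). $F:R^n\to R$ is *semismooth* at $x$ if it is Lipschitz near $x$ and, for every $d\in R^n$, the sequence $\langle g_k,d\rangle$ has exactly one accumulation point whenever $t_k\downarrow0$, $\theta_k/t_k\to0$ and $g_k\in\partial F(x+t_kd+\theta_k)$.

These sequences are bounded, so the condition says that they converge. Any two have the same limit, since we may select terms from them alternately with $t_k$ decreasing to $0$. Writing $w=d+\theta_k/t_k$, we see that the condition asks, for each $d$, for a number $L$ such that

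$$\langle g,d\rangle\to L\quad\text{as } r\downarrow0,\ w\to d,\ g\in\partial F(x+rw).\tag{2.2}$$

**Definition 2.** A map $F$ between normed spaces, defined near $x$, has *slope $L$ at $x$ along $d$* if

$$\Delta F(x+su,t,v)=\frac{F(x+su+tv)-F(x+su)}{t}\to L\quad\text{as } s,t\to0 \text{ and } u,v\to d,\tag{2.3}$$

where $s\ge0$ and $t>0$.

Thus we take two short steps from $x$, both nearly in the direction $d$, and measure the rate of change over the second. No relation between $s$ and $t$ is imposed. The case $s=0$ shows that $L$ is the directional derivative $F'(x;d)$.

**Lemma 1.** *Let $F:R^n\to R$ be Lipschitz near $x$. Then $F$ is semismooth at $x$ if and only if it has a slope at $x$ along every $d$.*

*Proof:* Assume (2.2). By Proposition 1, $\Delta F(x+su,t,v)=\langle g,v\rangle$ for some $\tau\in(0,t)$ and $g\in\partial F(x+su+\tau v)$. Now $su+\tau v=rw$, where $r=s+\tau>0$ and $w$ is a convex combination of $u$ and $v$. In the limit (2.3) we have $r\to0$ and $w\to d$, so $\langle g,d\rangle\to L$. Since $|g|\le K$, also $\langle g,v\rangle\to L$.

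Assume (2.3). Given $\varepsilon>0$, choose $\delta>0$ so that $|\Delta F(y,t,d)-L|\le\varepsilon$ for $0<t<\delta$ and all $y$ in

$$C=\{x+su:\ 0<s<\delta,\ |u-d|<\delta\},$$

and so that $F$ is Lipschitz on $C$. The set $C$ is open, being a union of open balls. Hence (2.1) gives $|\langle g,d\rangle-L|\le\varepsilon$ for all $y\in C$ and $g\in\partial F(y)$. This is (2.2). □

*Remark:* The first half is the argument of [9, Lemma 2], with the base point allowed to move.

## 3. COMPOSITION

**Lemma 2.** *Let $Y$ map a neighborhood of $x$ in a normed space into a normed space $Z$, and let $E:Z\to R$. If $Y$ has slope $z$ at $x$ along $d$, and $E$ has slope $L$ at $Y(x)$ along $z$, then $E\circ Y$ has slope $L$ at $x$ along $d$.*

*Proof:* Put

$$u'=\Delta Y(x,s,u),\qquad v'=\Delta Y(x+su,t,v),$$

with $u'=z$ when $s=0$. Both tend to $z$, by (2.3) for $Y$; for $u'$ we use the case in which the first step has length zero. By construction,

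$$Y(x+su)=Y(x)+su',\qquad Y(x+su+tv)=Y(x)+su'+tv'.$$

Therefore

$$\Delta(E\circ Y)(x+su,t,v)=\Delta E(Y(x)+su',t,v')\to L. \qquad\square$$

**Theorem 1** ([9, Theorem 5]). *Let $f_1,\dots,f_m:R^n\to R$ be semismooth at $x$, put $Y=(f_1,\dots,f_m)$, and let $E:R^m\to R$ be semismooth at $Y(x)$. Then $F=E\circ Y$ is semismooth at $x$.*

*Proof:* As a composition of Lipschitz maps, $F$ is Lipschitz near $x$. Fix $d$. By Lemma 1, applied to each coordinate, $Y$ has a slope $z$ at $x$ along $d$. By the same lemma, $E$ has a slope at $Y(x)$ along $z$. So $F$ has a slope at $x$ along $d$ by Lemma 2, and is semismooth at $x$ by Lemma 1. □

*Remarks:* The proof covers $d=0$ and $z=0$, and it gives $F'(x;d)=E'(Y(x);Y'(x;d))$. The relation $u'\to z$ corresponds to (4.11) and (4.12) in [9]. The second step $v'$ is what replaces the chain rule.

The chain rule is of interest in itself, so we record that it follows from (2.1). The argument is a standard comparison of support functions; see [2, Theorem 2.3.9] and the proof in [9].

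**Theorem 2** ([9, Theorem 4]). *Let $Y=(f_1,\dots,f_m):R^n\to R^m$ be Lipschitz near $x$, let $E:R^m\to R$ be Lipschitz near $Y(x)$, and put $F=E\circ Y$. Then*

$$\partial F(x)\subset G(x)=\operatorname{conv}\Big\{\sum_i w_ig^i:\ w\in\partial E(Y(x)),\ g^i\in\partial f_i(x)\Big\}.$$

*Proof:* Fix $d$, and choose $y_k\to x$ and $t_k\downarrow0$ with $\Delta F(y_k,t_k,d)\to F^0(x;d)$. The vectors $v_k=\Delta Y(y_k,t_k,d)$ are bounded, so we may assume $v_k\to z$. By (2.1), $z_i=\langle g^i,d\rangle$ for some $g^i\in\partial f_i(x)$. Since $E$ is Lipschitz,

$$\Delta F(y_k,t_k,d)=\Delta E(Y(y_k),t_k,v_k)=\Delta E(Y(y_k),t_k,z)+o(1).$$

By (2.1) again, $F^0(x;d)=\langle w,z\rangle=\langle\sum_i w_ig^i,d\rangle$ for some $w\in\partial E(Y(x))$. Thus, for every $d$, the maximum of $\langle\cdot,d\rangle$ over $\partial F(x)$ is at most its maximum over the compact convex set $G(x)$. The inclusion follows. □

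## 4. EXTREMAL-VALUED FUNCTIONS

A maximum of smooth functions is a convex function of a smooth map into a function space. This representation is familiar in perturbation theory; see Bonnans and Shapiro [1]. We can use it because Lemma 2 holds in any dimension.

**Lemma 3.** *A convex Lipschitz function $P$ on a normed space has a slope at every point $x$ along every $d$.*

*Proof:* The quotient $\Delta P(x,r,d)$ is bounded and monotone in $r$, so it has a limit $L$ as $r\downarrow0$. As $P$ is Lipschitz,

$$P(x+rw)=P(x)+rL+o(r)\quad\text{as } r\downarrow0,\ w\to d.\tag{4.1}$$

This is (2.3) for $s=0$. For $s>0$ put $y=x+su$. Convexity of $\tau\mapsto P(y+\tau v)$ gives

$$\frac{P(y)-P(y-sv)}{s}\ \le\ \Delta P(y,t,v)\ \le\ \frac{P(y+(s+t)v)-P(y)}{s+t}.$$

Here $P(y-sv)=P(x+s(u-v))=P(x)+o(s)$. Also $y+(s+t)v=x+(2s+t)w$, with $w$ a convex combination of $u$ and $v$. So (4.1) gives

$$P(y)=P(x)+sL+o(s),\qquad P(y+(s+t)v)=P(x)+(2s+t)L+o(s+t).$$

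Both bounds therefore tend to $L$. □

**Theorem 3** ([9, Theorem 2]). *Let $B\subset R^n$ be open and let $U$ be a nonempty sequentially compact space. Suppose that $f:B\times U\to R$ is continuous, that $f(\cdot,a)$ is differentiable for each $a\in U$, and that $\nabla_xf$ is continuous and bounded on $B\times U$. Then $\max_{a\in U}f(\cdot,a)$ and $\min_{a\in U}f(\cdot,a)$ are semismooth at every $x\in B$.*

*Proof:* Changing signs reduces the minimum to the maximum. Let $Z$ be the space of bounded real functions on $U$ with the supremum norm. Put $Y(y)=f(y,\cdot)\in Z$ and $P(z)=\sup_a z(a)$. Then $P$ is convex and Lipschitz, $Y$ is Lipschitz near $x$, and the maximum function is $P\circ Y$.

If $y_k\to x$ and $a_k\to a$, then $\nabla_xf(y_k,a_k)-\nabla_xf(x,a_k)\to0$. By sequential compactness, it follows that $\nabla_xf(y,\cdot)\to\nabla_xf(x,\cdot)$ uniformly on $U$ as $y\to x$. The ordinary mean value theorem, applied for each $a$, now shows that $Y$ has slope $\langle\nabla_xf(x,\cdot),d\rangle$ at $x$ along any $d$. Apply Lemmas 3, 2 and 1, in that order. □

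*Remark:* The proof in [9] uses Clarke's formula for the generalized gradient of a maximum. Here neither that formula nor the set of maximizers appears. Boundedness of $\nabla_xf$ is needed only for points near $x$, where it follows from continuity and compactness.

## 5. OPTIMALITY OF STATIONARY POINTS

Following [9], a locally Lipschitz function $F$ is *semiconvex* on $R^n$ if, for all $x$ and $d$, the derivative $F'(x;d)$ exists and equals $F^0(x;d)$, and $F'(x;d)\ge0$ implies $F(x+d)\ge F(x)$. For such a function,

$$F(y)<F(x)\quad\text{implies}\quad\langle g,y-x\rangle\le F'(x;y-x)<0\ \text{ for all } g\in\partial F(x).\tag{5.1}$$

Return to the problem of section 1 and put $h=\max_i h_i$. Let $M(x)$ be $\partial f(x)$, $\operatorname{conv}(\partial f(x)\cup\partial h(x))$ or $\partial h(x)$, according as $h(x)$ is negative, zero or positive. The next theorem is Mifflin's nonsmooth version of a result of Mangasarian [8, Theorem 10.1.1]. Moving the competing point so that it is strictly feasible removes the need for the auxiliary result [9, Theorem 8].

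**Theorem 4** ([9, Theorem 9]). *Let $f$ and $h$ be semiconvex on $R^n$, and let $0\in M(\bar x)$.*

*(a) If $h(\bar x)>0$, then $\bar x$ minimizes $h$, so the problem is infeasible.*

*(b) If $h(\bar x)\le0$ and $h(y_0)<0$ for some $y_0$, then $\bar x$ is optimal.*

*Proof:* For (a), use (5.1) with $F=h$, $x=\bar x$ and $g=0$.

For (b), suppose that $h(y)\le0$ and $f(y)<f(\bar x)$. We may assume $h(y)<0$. Indeed, if $h(y)=0$, then $h'(y;y_0-y)<0$ by (5.1), and a short step toward $y_0$ makes $h$ negative while keeping $f$ below $f(\bar x)$. Now (5.1) gives $\langle g,y-\bar x\rangle<0$ for all $g\in\partial f(\bar x)$ and, when $h(\bar x)=0$, for all $g\in\partial h(\bar x)$. The inequality then holds throughout $M(\bar x)$, contradicting $0\in M(\bar x)$. □
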